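# PROBABILITY-CONSTRAINED LINEAR ESTIMATION OF NON-GAUSSIAN PARAMETERS: THE EXACT APPROXIMATION THRESHOLD UNDER THE SMALL SET EXPANSION HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real random vector with an arbitrary finitely supported prior is observed through a matrix $H$ of full column rank, in additive noise with covariance $C_w\succ0$. A linear estimator is sought whose mean squared error (MSE) stays below the lowest possible level with probability $1-\delta$. We construct a polynomial-time estimator that always meets this probability constraint. For every $\theta\in(0,1)$, its MSE level is within a factor $(1+\varepsilon)\big(1+\chi\theta/(1-\theta)\big)$ of the best level that a linear estimator attains with probability $1-\theta\delta$. Here $\chi$ is the condition number of $H^TC_w^{-1}H$ and $\varepsilon>0$ is arbitrary. Under the Small Set Expansion Hypothesis, every factor below $1+\chi\theta/(1-\theta)$ is NP-hard to achieve. Without this hypothesis, we show for $\delta\le1/2$ that the factor must grow linearly in $\chi$ unless P = NP.

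## 1. INTRODUCTION

Many estimation problems are described by the linear model

$$y=Hx+w \tag{1}$$

where $x\in\mathbb R^n$ is a random parameter vector, $H$ is a known $m\times n$ matrix, and $w$ is zero-mean noise, independent of $x$, with covariance $C_w\succ0$. For a given $x$, the linear estimator $\hat x=Gy$ has the MSE

$$f(G,x)=\mathrm{Tr}\{GC_wG^T\}+\|(I-GH)x\|^2. \tag{2}$$

The Wiener filter minimizes the mean of (2), and the minimax estimator of [2] minimizes its maximum over an uncertainty set. Vorobyov, Eldar, Nemirovski and Gershman [1] proposed to minimize a quantile instead:

$$\mathrm{OPT}(\delta)=\inf_{G,t}\ \{\,t:\ \Pr\nolimits_x\{f(G,x)>t\}\le\delta\,\}. \tag{3}$$

They describe (3) as intractable in general. For Gaussian $x$, they use the Chernoff-type method of [3] to derive a convex approximation that is *safe*, meaning that its solution satisfies the constraint in (3). The case of an unknown distribution was subsequently considered in [4].

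This paper asks how well any efficient safe method can do when $x$ is not Gaussian. The method of [3] can then be arbitrarily poor. By Jensen's inequality, the level that it certifies is at least the mean MSE of the Wiener filter. This mean is positive even if $x$ is nonzero with only a very small positive probability, whereas $\mathrm{OPT}(\delta)=0$ in that case.

We compare a safe estimator with the best linear estimator at a smaller outage probability $\theta\delta$, where $0<\theta<1$. Assume that $H$ has full column rank, and let $\chi$ be the ratio of the largest to the smallest eigenvalue of $H^TC_w^{-1}H$. For finitely supported priors, the answer is governed by

$$\rho(\theta,\chi)=1+\frac{\chi\theta}{1-\theta}. \tag{4}$$

One polynomial-time algorithm comes arbitrarily close to the factor (4), for all $\theta$ at once and in every dimension. Under the Small Set Expansion Hypothesis (SSEH) of [12], improving on (4) is NP-hard for any fixed $\theta$, $\chi$ and $\delta$. For $\delta\le1/2$ we also prove, without SSEH, that a factor $c\theta^K\chi$ is NP-hard to achieve, where $c,K>0$ are absolute constants.

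The closest earlier result is due to Hardt and Moitra [5]. They recover a $d$-dimensional subspace that contains more than a $d/n$ fraction of given points, under a general position assumption, and show under SSEH that this fraction is optimal. Low-rank approximation with outliers is studied in [6]. The factor $\rho(\theta,1)=1/(1-\theta)$ is known for unbalanced cuts [7] and for chance-constrained covering problems [8]. These results do not cover (3), in which bias is traded against a direction-dependent noise variance. To our knowledge, neither an approximation guarantee nor an inapproximability bound was known for (3) with a general prior.

Our algorithm uses the filtering principle of robust statistics [9], in the deterministic form of the local ratio method [10]. Its scores are ridge leverage scores [11]. The exact lower bound starts from Manurangsi's theorem on bicliques [13].

Section 2 develops the estimator. Section 3 proves the lower bounds and discusses special cases. Section 4 concludes.

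## 2. SAFE ESTIMATOR FOR AN ARBITRARY PRIOR

### 2.1. Problem formulation

An instance consists of $H$, $C_w$, $\delta\in(0,1)$, and points $x_1,\dots,x_M$ with probabilities $p_1,\dots,p_M>0$. All data are rational. A pair $(G,t)$ is *$\delta$-feasible* if it satisfies the constraint in (3). A *safe $(\theta,C)$-approximation* is an algorithm that returns a $\delta$-feasible pair with

$$t\le C\cdot\mathrm{OPT}(\theta\delta).$$

Let $J=H^TC_w^{-1}H$ and $\Sigma=J^{-1}$. For $Q\succeq0$, the formula for the error of the Wiener filter reads

$$\min_G\Big(\mathrm{Tr}\{GC_wG^T\}+\mathrm{Tr}\{(I-GH)Q(I-GH)^T\}\Big)=\mathrm{Tr}\{E(Q)\}, \tag{5}$$

where

$$E(Q)=\Sigma-\Sigma(\Sigma+Q)^{-1}\Sigma .$$

The matrix $E(Q)$ is positive semidefinite and nondecreasing in $Q$. It satisfies

$$\mathrm{Tr}\{JE(Q)\}=\mathrm{Tr}\{Q(\Sigma+Q)^{-1}\}. \tag{6}$$

For a probability vector $\alpha$, write $Q_\alpha=\sum_i\alpha_ix_ix_i^T$. Since $f$ is convex in $G$, the minimax theorem and (5) give, for every nonempty $S\subseteq\{1,\dots,M\}$,

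$$\min_G\max_{i\in S}f(G,x_i)=\max_{\alpha\text{ supported on }S}\mathrm{Tr}\{E(Q_\alpha)\}. \tag{7}$$

Both sides are convex optimization problems. The difficulty in (3) is therefore the choice of the points to be discarded.

### 2.2. Scores for the points to be discarded

Given $\alpha$, assign to $x_i$ the score

$$\tau_i=\alpha_i\,x_i^T(\Sigma+Q_\alpha)^{-1}x_i\ \ge0. \tag{8}$$

The next lemma shows that any much better estimator must fail on a large share of the total score.

**Lemma 1:** Let $\theta\in(0,1)$, let $(G_*,t_*)$ be $\theta\delta$-feasible, and put $O=\{i:f(G_*,x_i)>t_*\}$. If $\mathrm{Tr}\{E(Q_\alpha)\}>\rho(\theta,\chi)\,t_*$, then

$$\sum_{i\in O}\tau_i>\theta\sum_i\tau_i .$$

*Proof:* Put $Q=Q_\alpha$ and $Q'=\sum_{i\notin O}\alpha_ix_ix_i^T\preceq Q$. Let $v_*=\mathrm{Tr}\{G_*C_wG_*^T\}$. Feasibility implies $v_*\le t_*$. For $i\notin O$, the second term of (2) is at most $t_*-v_*$. Substituting $G_*$ in (5) therefore gives

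$$\mathrm{Tr}\{E(Q')\}\le t_* .$$

Using $Q'\preceq Q$ and (6), we obtain

$$\sum_{i\notin O}\tau_i=\mathrm{Tr}\{Q'(\Sigma+Q)^{-1}\}\le \mathrm{Tr}\{JE(Q')\}\le\lambda_{\max}(J)\,t_*. \tag{9}$$

By (6), the sum of all scores is $\mathrm{Tr}\{JE(Q)\}$. The first inequality in (9) and $E(Q)\succeq E(Q')$ then yield

$$\sum_{i\in O}\tau_i\ge\mathrm{Tr}\{J(E(Q)-E(Q'))\}\ge\lambda_{\min}(J)\big(\mathrm{Tr}\{E(Q)\}-t_*\big)>\frac{\theta}{1-\theta}\,\lambda_{\max}(J)\,t_* .$$

Together with (9), this gives $(1-\theta)\sum_{i\in O}\tau_i>\theta\sum_{i\notin O}\tau_i$, as required. □

### 2.3. Approximate probability-constrained estimator

Fix a rational $\varepsilon\in(0,1)$. Start with residual masses $r_i=p_i$, and repeat the following steps while $\sum_i(p_i-r_i)<\delta$.

1. Let $S=\{i:r_i>0\}$. If $x_i=0$ for all $i\in S$, return $(G,t)=(0,0)$.
2. Solve both sides of (7) approximately, obtaining $G$ and $\alpha$ with
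$$t:=\max_{i\in S}f(G,x_i)\le(1+\varepsilon)\,\mathrm{Tr}\{E(Q_\alpha)\}. \tag{10}$$
Record the pair $(G,t)$.
3. Compute the scores (8). Replace $r$ by $r-s\tau$, with the largest $s$ that keeps all entries nonnegative.

At the end, return the recorded pair with the smallest $t$. The procedure does not use $\theta$.

**Theorem 1:** For every instance of Section 2.1, this procedure runs in time polynomial in the input length and $\ln(1/\varepsilon)$. Its output is $\delta$-feasible and satisfies

$$t\le(1+\varepsilon)\Big(1+\frac{\chi\theta}{1-\theta}\Big)\mathrm{OPT}(\theta\delta)\qquad\text{for all }\theta\in(0,1). \tag{11}$$

*Proof:* At the start of each round, every point outside $S$ has lost all its mass. Hence $\sum_{i\notin S}p_i<\delta$. Every recorded pair is thus $\delta$-feasible, and so is a pair returned in Step 1. The latter clearly satisfies (11).

Suppose that the procedure does not stop in Step 1. In each round the value (7) is positive, so $\tau\ne0$ by (10) and (6). Step 3 then removes at least one point from $S$, and there are at most $M$ rounds.

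Fix $\theta$ and a $\theta\delta$-feasible pair $(G_*,t_*)$, with $O$ as in Lemma 1. Suppose that $\mathrm{Tr}\{E(Q_\alpha)\}>\rho(\theta,\chi)t_*$ in every round. By Lemma 1, more than a fraction $\theta$ of the mass subtracted in each round comes from $O$. At least $\delta$ is subtracted in total. Since residual masses are nonnegative, it follows that $\sum_{i\in O}p_i>\theta\delta$, a contradiction. Thus (10) gives $t\le(1+\varepsilon)\rho(\theta,\chi)t_*$ in some round. Taking the infimum over $t_*$ proves (11).

It remains to check the bit complexity. On the left of (7), we may restrict $G$ to $\mathrm{Tr}\{GC_wG^T\}\le\mathrm{Tr}\{\Sigma\}$, because weighted least squares has the constant MSE $\mathrm{Tr}\{\Sigma\}$. On the right, a concave function is maximized over a simplex. The common value is at least $\mathrm{Tr}\{E(x_ix_i^T)\}$ for any nonzero $x_i$ with $i\in S$, and this is a positive rational number of polynomial length. The ellipsoid method [14] therefore achieves (10) in polynomial time.

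Each score vector depends only on $S$, $\varepsilon$ and the input, and has polynomial length. The step sizes $s$ solve a triangular linear system, with one equation for a point exhausted in each round. Its coefficients are scores and its right-hand sides are the $p_i$. Hence the step sizes and residual masses also have polynomial length. □

## 3. LOWER BOUNDS

In this section $\chi\ge1$ is a fixed rational number, $H=I$, and $C_w=\Sigma$ is diagonal with entries in $\{1,\chi\}$. The condition number of $J$ is thus at most $\chi$.

### 3.1. Priors concentrated on subspaces

For a subspace $U\subseteq\mathbb R^n$ with orthonormal basis matrix $W$, define

$$v(U)=\mathrm{Tr}\{(W^TJW)^{-1}\},\qquad v(\{0\})=0.$$

This is the variance of the best linear estimator that is unbiased on $U$. Eigenvalue interlacing gives

$$\mathrm{Tr}\{\Sigma\}-\chi\,(n-\dim U)\le v(U)\le\mathrm{Tr}\{\Sigma\}. \tag{12}$$

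Fix a rational $\varepsilon\in(0,1)$. An *$(h,a)$-block* is the space $\mathbb R^h$ with noise covariance $\mathrm{diag}(I_a,\chi I_{h-a})$ and with the basis

$$b_s=(s,s^2,\dots,s^a,\ \eta s^{a+1},\dots,\eta s^h)^T,\qquad s=1,\dots,h .$$

These vectors are independent for $\eta>0$, by the Vandermonde determinant. As $\eta\to0$, any $d\le a$ of them converge to independent vectors supported on the first $a$ coordinates. The value of $v$ on their span then tends to $d$. We fix a rational $\eta>0$ so small that

$$v(U)\le(1+\varepsilon)a\quad\text{whenever }U\text{ is spanned by at most }a\text{ of the }b_s. \tag{13}$$

On the whole block, $v$ equals $a+\chi(h-a)$.

A *subspace system* consists of:

- a direct sum $\mathbb R^n$ of copies of one block, with the combined basis $B=[b_1,\dots,b_n]$;
- a finite index set $\mathcal I$ with a rational probability distribution $\mu$;
- a set $N_i\subseteq\{1,\dots,n\}$ for each $i\in\mathcal I$.

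For $S\subseteq\mathcal I$, let $U(S)$ be the span of the $b_j$ with $j\in\bigcup_{i\in S}N_i$. The value $v(U(S))$ is the sum of the contributions of the blocks.

**Lemma 2:** Fix $\varepsilon$, the block, and a rational $\pi\in(0,1]$. From a subspace system one can construct, in polynomial time, a zero-mean finitely supported prior with entries of size $O(n)$ and the following properties.

(a) For every $S\subseteq\mathcal I$, there is a $G$ with $\Pr\{f(G,x)>v(U(S))\}\le\pi(1-\mu(S))$.

(b) For every $\delta$-feasible pair $(G,t)$, there is a set $S\subseteq\mathcal I$ with

$$(1-\varepsilon)\pi(1-\mu(S))\le\delta\qquad\text{and}\qquad t\ge(1-\varepsilon)^2v(U(S)).$$

*Proof:* We first construct a bounded zero-mean random vector $\zeta\in\mathbb Z^n$, with support of polynomial size, such that

$$\Pr\{|g^T\zeta|<\|g\|/4\}\le\varepsilon\qquad\text{for all }g\neq0. \tag{14}$$

Let $z$ be a vector of 4-wise independent uniform signs on a sample space of polynomial size [15]. The second moment of $g^Tz$ is $\|g\|^2$, and its fourth moment is at most $3\|g\|^4$. The Paley–Zygmund inequality gives $\Pr\{|g^Tz|\ge\|g\|/2\}\ge3/16$.

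Put $\zeta=\sum_{l=1}^{k}c_lz_l$, where the $z_l$ are copies of $z$, the $c_l$ are uniform on $\{1,\dots,k\}$, and all are independent. Condition on the $z_l$, and suppose that $|g^Tz_l|\ge\|g\|/2$ for some $l$. Given the other coefficients, at most one value of $c_l$ yields $|g^T\zeta|<\|g\|/4$. The probability in (14) is therefore at most $(13/16)^k+1/k$, which is below $\varepsilon$ for a large constant $k$.

Let $P_i$ be the coordinate projection onto $N_i$. Choose an integer

$$\Lambda\ge\frac{4\sqrt{n\,\mathrm{Tr}\{\Sigma\}}\,\|B^{-1}\|}{\varepsilon},$$

where the matrix norm is the spectral norm. Since the block is fixed, we can take $\Lambda=O(n)$. With probability $1-\pi$, set $x=0$. Otherwise, draw $i\sim\mu$ and $\zeta$ independently, and set $x=\Lambda BP_i\zeta$.

For (a), let $W$ be an orthonormal basis matrix of $U(S)$ and take $G=W(W^TJW)^{-1}W^TJ$, or $G=0$ if $U(S)=\{0\}$. Then $f(G,x)=v(U(S))$ for every $x\in U(S)$. The prior gives probability at most $\pi(1-\mu(S))$ to the complement of $U(S)$.

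For (b), if $t>\mathrm{Tr}\{\Sigma\}$ we take $S=\mathcal I$ and use (12). Otherwise, let

$$S=\{i:\ \Lambda\|(I-G)BP_i\|\le4\sqrt t\,\}.$$

For $i\notin S$, apply (14) to a leading right singular vector of $(I-G)BP_i$. It shows that $\|(I-G)\Lambda BP_i\zeta\|>\sqrt t$ with probability at least $1-\varepsilon$. This proves the first inequality in (b).

Every $b_j$ used to span $U(S)$ satisfies $\|(I-G)b_j\|\le4\sqrt t/\Lambda$. Hence, for $u\in U(S)$,

$$\|(I-G)u\|\le\frac{4\sqrt t}{\Lambda}\,\|B^{-1}u\|_1\le\varepsilon\|u\| .$$

Thus $(GW)^T(GW)\succeq(1-\varepsilon)^2I$. Moreover, $\Sigma\succeq W(W^TJW)^{-1}W^T$, because $J^{1/2}W(W^TJW)^{-1}W^TJ^{1/2}$ is an orthogonal projection. Therefore

$$t\ge\mathrm{Tr}\{G\Sigma G^T\}\ge\mathrm{Tr}\{(W^TJW)^{-1}(GW)^T(GW)\}\ge(1-\varepsilon)^2v(U(S)).\qquad\square$$

### 3.2. The exact threshold

SSEH [12] asserts that for every $\gamma>0$ there is a $\beta>0$ for which the following task is NP-hard. Given a regular graph, decide whether some set containing a fraction $\beta$ of the vertices has edge expansion at most $\gamma$, or all such sets have edge expansion at least $1-\gamma$.

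We use SSEH only through the following published result, stated here for the bipartite complement of the graph in [13]. The *density* of a set is the fraction of its side of the graph that it contains.

**Biclique theorem (Manurangsi [13]):** Assume SSEH. For every $\gamma>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $L_0$ and $R_0$.

- Yes: some subsets of $L_0$ and $R_0$, each of density at least $1/2-\gamma$, have no edge between them.
- No: any subsets of $L_0$ and $R_0$, each of density at least $\gamma$, have an edge between them.

We need this gap at densities other than $1/2$.

**Lemma 3:** Assume SSEH. For every dyadic rational $\vartheta\in(0,1)$ and every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $L$ and $R$.

- Yes: some $S\subseteq L$ of density at least $1-\vartheta-\varepsilon$ has a neighborhood of density at most $1-\vartheta+\varepsilon$.
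- No: every $S\subseteq L$ of density at least $\varepsilon$ has a neighborhood of density at least $1-\varepsilon$.

*Proof:* Choose $k$ such that $2^k\vartheta$ is an integer, and apply the biclique theorem with $\gamma=\varepsilon/k$. Let $L=L_0^k$ and $R=R_0^k$. Two tuples are adjacent if they are adjacent in every coordinate.

In the Yes case, there is a set $S_0\subseteq L_0$ of density at least $1/2-\gamma$ whose neighborhood $T_0$ has density at most $1/2+\gamma$. Let $\mathcal A\subseteq\{0,1\}^k$ consist of $(1-\vartheta)2^k$ strings of largest Hamming weight, with ties broken arbitrarily. This family is closed under changing zeros to ones.

Let $S$ be the set of tuples whose pattern of membership in $S_0$ lies in $\mathcal A$. Define $T\subseteq R$ in the same way from $T_0$. Every neighbor of $S$ lies in $T$. Coupling each membership bit with a fair bit shows that $S$ has density at least $1-\vartheta-k\gamma$, and that $T$ has density at most $1-\vartheta+k\gamma$.

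In the No case, we show by induction on $k$ that any $S\subseteq L_0^k$ and $T\subseteq R_0^k$ of density at least $k\gamma$ are joined by an edge. The case $k=1$ is given. For $k>1$, at least a fraction $\gamma$ of the first coordinates have a slice of $S$ of density at least $(k-1)\gamma$. The same holds for $T$. Two such first coordinates are adjacent, and the induction hypothesis applies to their slices. Consequently, the non-neighbors of a set of density at least $\varepsilon$ have density below $\varepsilon$. □

**Theorem 2:** Assume SSEH. Fix rational $\delta\in(0,1)$ and $\chi\ge1$, a number $\theta\in(0,1)$, and

$$C<1+\frac{\chi\theta}{1-\theta}.$$

Unless P = NP, there is no polynomial-time safe $(\theta,C)$-approximation. This holds even for $H=I$, diagonal $C_w$ with entries in $\{1,\chi\}$, and zero-mean priors whose points have entries of size $O(n)$.

*Proof:* Choose a dyadic $\vartheta\in(0,\theta)$ with $C<\rho(\vartheta,\chi)$. For a small rational $\varepsilon>0$, put

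$$\pi=\frac{\delta}{(1-\varepsilon)^2},\qquad h=\lceil\varepsilon^{-3}\rceil,\qquad a=\lceil(1-\vartheta+2\varepsilon)h\rceil .$$

We take $\varepsilon$ small enough that $\pi\le1$, $a\le h$ and $\pi(\vartheta+\varepsilon)\le\theta\delta$.

Given a graph from Lemma 3, introduce one $(h,a)$-block for each tuple $(j_1,\dots,j_h)\in R^h$. Label the $s$-th basis vector of that block by $j_s$. The dimension $n=h|R|^h$ is polynomial in the size of the graph, and every vertex of $R$ labels the same number of basis vectors.

Let $\mu$ be uniform on $\mathcal I=L$. Let $N_i$ index the basis vectors labeled by neighbors of $i$. Construct the prior of Lemma 2.

In the Yes case, take $S$ from Lemma 3. In a uniformly random block, the number of basis vectors lying in $U(S)$ is binomial, with mean at most $(1-\vartheta+\varepsilon)h$ and variance at most $h/4$. By Chebyshev's inequality, it exceeds $a$ with probability at most $1/(4\varepsilon^2h)\le\varepsilon$.

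Each of these exceptional blocks contributes at most $\chi h$ to $v(U(S))$. The others satisfy (13). Since $\pi(1-\mu(S))\le\theta\delta$, Lemma 2(a) gives

$$\mathrm{OPT}(\theta\delta)\le n\Big((1+\varepsilon)\frac ah+\varepsilon\chi\Big). \tag{15}$$

In the No case, let $(G,t)$ be any $\delta$-feasible pair, and take $S$ from Lemma 2(b). Our choice of $\pi$ gives $\mu(S)\ge\varepsilon$. The neighborhood of $S$ therefore has density at least $1-\varepsilon$, so $\dim U(S)\ge(1-\varepsilon)n$. By (12),

$$t\ge(1-\varepsilon)^2\,n\Big(\frac ah+\chi\Big(1-\frac ah\Big)-\varepsilon\chi\Big). \tag{16}$$

As $\varepsilon\to0$, we have $a/h\to1-\vartheta$. The ratio of the right-hand sides of (16) and (15) then tends to

$$\frac{1-\vartheta+\chi\vartheta}{1-\vartheta}=\rho(\vartheta,\chi)>C .$$

For a sufficiently small constant $\varepsilon$, the level $t$ returned by a safe $(\theta,C)$-approximation thus distinguishes the two cases of Lemma 3. □

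### 3.3. A lower bound without SSEH

A *label cover* instance is a bipartite graph with edge set $\mathcal E$ and a map $\phi_e:\{1,\dots,q\}\to\{1,\dots,q\}$ for each edge. A labeling $\sigma$ satisfies $e=(u,u')$ if $\phi_e(\sigma(u))=\sigma(u')$.

We use the following consequence of the PCP theorem [16] and parallel repetition [17]. There is an absolute constant $K_0$ such that, for every $\gamma\in(0,1/2)$ and some $q\le\gamma^{-K_0}$, it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\gamma$. Necessarily $q\ge1/\gamma$, since a random labeling satisfies a fraction $1/q$ on average.

**Theorem 3:** There are absolute constants $c,K>0$ with the following property. Fix rational $\delta\in(0,1/2]$ and $\chi\ge1$, and a number $\theta\in(0,1]$. Unless P = NP, there is no polynomial-time safe $(\theta,\,c\theta^K\chi)$-approximation, even for the restricted instances of Theorem 2.

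*Proof:* Start from label cover with $\gamma=\theta^2/1600$, and put

$$\varepsilon=\tfrac14,\qquad\pi=2\delta,\qquad k=\lfloor\theta q/2\rfloor\ge\theta q/4 .$$

Call a vertex–label pair an *item*. Let $\nu$ be the distribution on items obtained by choosing a uniform edge, a uniform endpoint of it, and a uniform label.

Introduce one $(q,q-1)$-block for each edge $e=(u,u')$. Attach its $s$-th basis vector to the two items $(u,s)$ and $(u',\phi_e(s))$. Let $\mathcal I$ be the set of $k$-tuples of items, with the product distribution $\mu=\nu^k$. Let $N_i$ index the basis vectors attached to at least one item of the tuple $i$. Construct the prior of Lemma 2.

Suppose that a labeling $\sigma$ satisfies all edges. The items that it selects have $\nu$-measure $1/q$. Let $S$ be the set of tuples that avoid them. Then $\pi(1-\mu(S))\le2\delta k/q\le\theta\delta$. In the block of $(u,u')$, both items attached to basis vector number $\sigma(u)$ are avoided, so at most $q-1$ basis vectors are used. By (13) and Lemma 2(a),

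$$\mathrm{OPT}(\theta\delta)\le\tfrac54\,q\,|\mathcal E|. \tag{17}$$

Suppose now that every labeling satisfies at most a fraction $\gamma$ of the edges. Let $(G,t)$ be $\delta$-feasible. The set $S$ of Lemma 2(b) has $\mu(S)\ge1/3$. Let $D$ be the set of items that occur in no tuple of $S$, and put $D_u=\{s:(u,s)\in D\}$. Since $(1-\nu(D))^k\ge1/3$,

$$q\,\nu(D)\le\frac{q\ln3}{k}<\frac5\theta .$$

The mean of $|D_u|+|D_{u'}|$ over edges is $2q\,\nu(D)<10/\theta$. By Markov's inequality, at least three quarters of the edges have $|D_u|+|D_{u'}|\le40/\theta$, and hence $|D_u||D_{u'}|\le400/\theta^2$.

Call $e$ *matched* if $\phi_e(D_u)\cap D_{u'}\ne\emptyset$. If more than half of the edges were matched, then more than a quarter would be matched and satisfy this product bound. Choosing labels independently and uniformly from the nonempty sets $D_u$ would satisfy, on average, more than a fraction $\theta^2/1600=\gamma$ of the edges. So at least half of the edges are unmatched.

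In the block of an unmatched edge, every basis vector is attached to an item outside $D$. The whole block thus lies in $U(S)$ and contributes at least $\chi$. Lemma 2(b) gives

$$t\ge\tfrac9{32}\,\chi\,|\mathcal E|. \tag{18}$$

The ratio of the right-hand sides of (18) and (17) exceeds $\chi/(5q)$. Since $q\le(1600/\theta^2)^{K_0}$, the theorem follows. □

### 3.4. Special cases and extensions

*White channel.* For $\chi=1$, the threshold is $1/(1-\theta)$. Consider the probability $0.97$ used in [1]. Up to the factor $1+\varepsilon$, Theorem 1 gives an MSE level at most twice the best linear level at probability $0.985$. Under SSEH, every factor below two is NP-hard to achieve.

*Equal outage probabilities.* Since $\mathrm{OPT}(\delta)\le\mathrm{OPT}(\theta\delta)$, we may let $\theta\to1$ in Theorem 2. Under SSEH, problem (3) is therefore NP-hard to approximate within any constant factor, even when $H=C_w=I$.

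*Gaussian mixtures.* A Gaussian vector $\zeta$ with zero mean and covariance $\varepsilon^{-2}I$ also satisfies (14). Theorems 2 and 3 thus also hold when the prior is given as a finite mixture of zero-mean, possibly degenerate, Gaussian distributions.

*Priors known through samples.* The sets $\{x:f(G,x)>t\}$ are half-spaces in the quadratic monomials of $x$, so their Vapnik–Chervonenkis dimension is $O(n^2)$. For any prior, $O\big((n^2+\ln(1/\beta))/(\varepsilon\delta)^2\big)$ independent samples therefore estimate all outage probabilities within $\varepsilon\delta$, with probability at least $1-\beta$. Run the procedure of Section 2.3 on the empirical distribution, at outage level $(1-\varepsilon)\delta$. On this event, its output is $\delta$-feasible for the true prior. For every $0<\theta<1-2\varepsilon$, it satisfies

$$t\le(1+\varepsilon)\,\rho\Big(\frac{\theta+\varepsilon}{1-\varepsilon},\chi\Big)\,\mathrm{OPT}(\theta\delta).$$

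No moment assumption on $x$ is needed.

## 4. CONCLUSIONS

For channels of full column rank, the estimation problem of [1] has an efficient safe approximation for every finitely supported prior. Its loss against the best linear estimator at outage probability $\theta\delta$ is at most $(1+\varepsilon)\big(1+\chi\theta/(1-\theta)\big)$, in every dimension. The optimality of this constant rests on SSEH and P ≠ NP. For $\delta\le1/2$, the need for linear growth in $\chi$ rests on P ≠ NP alone. The lower bounds concern linear estimators and do not apply to a single Gaussian prior.
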